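\documentclass[reqno]{amsart}
\usepackage{amsfonts,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}[proposition]{Lemma}
\numberwithin{equation}{section}

\begin{document}

\title[Log-gases with a closed hydrodynamical evolution]{Classification of the analytic log-gases with a closed hydrodynamical evolution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The Gaussian, chiral, circular and Jacobi versions of Dyson Brownian motion share a hydrodynamical equation, built from a one and a two body potential, which in each case reduces to a complex Burgers equation for the Green's function. We find all potentials for which such a reduction occurs, assuming that they are independent of time and real analytic apart from a logarithmic repulsion at coincident points. Translation invariance is not assumed. If the Green's function obeys a local evolution equation of any finite order, then this is a forced Burgers equation, and the potentials belong to one of three families. The first contains the four cases above. The second is built from lemniscatic functions and appears to be new. The third is a centre of mass perturbation of the Gaussian case. The main step is to solve, in the same class, the functional equation for a pair product wave function to have no three body term in its Hamiltonian. For the simplest lemniscatic potential, $-\log(|x^2-y^2|/(x^2+y^2))$, we construct a global weak solution from any initial law with compact support in $(0,\infty)$. Its mass is conserved up to an explicit critical time and then drains through the origin.
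\end{abstract}

\maketitle

\section{Introduction}

Many exact results on the global density of a random matrix depend on a non-local equation for the density becoming a local equation for its Stieltjes transform. The best known example is Dyson Brownian motion \cite{Dy}. In the global limit an eigenvalue at $x$ moves with velocity ${\rm PV}\int\rho(y;\tau)\,dy/(x-y)$, and yet $G(z;\tau)=\int\rho(y;\tau)\,dy/(z-y)$ satisfies the complex Burgers equation $\partial_\tau G+G\partial_zG=0$. Integrating along characteristics gives
\begin{equation}\label{sub}
G(z;\tau)=G\big(z-\tau G(z;\tau);0\big),
\end{equation}
which for $G(z;0)=1/z$ is the quadratic equation of the semi-circle law.

Forrester and Grela \cite{FG} treat this example together with its chiral, circular and Jacobi analogues, as four instances of the hydrodynamical equation
\begin{equation}\label{H}
\frac{\partial\rho}{\partial\tau}=\frac{\partial}{\partial x}\bigg(\rho(x;\tau)\frac{\partial}{\partial x}\Big(V_1(x)+\int V_2(x,y)\rho(y;\tau)\,dy\Big)\bigg).
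\end{equation}
In each instance they obtain an equation of Burgers type for the appropriate Green's function. We ask for the complete list of potentials for which this happens.

To make the question precise, let $I$ be an open interval. Call $(V_1,V_2)$ \emph{admissible} if $V_1$ is real analytic on $I$, and $V_2(x,y)+\log|x-y|$ is symmetric and real analytic on $I^2$. Equation \eqref{H} involves the potentials only through the force kernel
\[
K(x,y)=-V_1'(x)-\partial_xV_2(x,y).
\]
It reads $\partial_\tau\rho=-\partial_x(\rho v)$, where $v(x)={\rm PV}\int K(x,y)\rho(y)\,dy$. For a smooth probability density $\rho$ with compact support in $I$, define the Green's function, and its rate of change under \eqref{H}, by
\[
G(z)=\int K(z,y)\rho(y)\,dy,\qquad \dot G(z)=-\int K(z,y)(\rho v)'(y)\,dy.
\]
In the four examples $G+V_1'$ is the Green's function used in \cite{FG}. We say that \eqref{H} \emph{closes} if there are an integer $n$ and a function $F$ such that
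\begin{equation}\label{close}
\dot G(x)=F\big(x,G(x),G'(x),\dots,G^{(n)}(x)\big)
\end{equation}
for all such $\rho$ and all $x\in I$ outside the support of $\rho$. No regularity is required of $F$.

\begin{theorem}\label{T1}
For admissible potentials, \eqref{H} closes if and only if $K$ has one of the forms
\begin{align}
K&=\frac{\phi'(x)}{\phi(x)-\phi(y)}+\frac{Q(\phi(x))}{\phi'(x)},&&(\phi')^2=P(\phi),\label{K1}\\
K&=\frac{2\phi'(x)\phi(y)}{\phi(x)^2-\phi(y)^2}+\lambda\frac{\phi(x)}{\phi'(x)},&&(\phi')^2=p_1\phi+p_3\phi^3,\label{K2}\\
K&=\frac1{x-y}+\lambda(x-2y)+d.\label{K3}
\end{align}
Here $\phi$ is a non-constant meromorphic function, $P$ and $Q$ are polynomials with $\deg P\le3$ and $\deg Q\le2$, and the constants may be complex. In each case
\begin{equation}\label{burg}
\dot G+GG'=U',
\end{equation}
with $U$ given by \eqref{U1}, \eqref{U2} and \eqref{U3} respectively.
\end{theorem}

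The examples of \cite{FG} all belong to the family \eqref{K1}. With $\hat a$ denoting the charge fixed at the origin, their data are as follows.
\[
\begin{array}{l|cccc}
&\text{Gaussian}&\text{chiral}&\text{circular}&\text{Jacobi}\\ \hline
\phi(x)&x&x^2&e^{ix}&\sin^2(x/2)\\
P(X)&1&4X&-X^2&X(1-X)\\
Q(X)&0&2\hat a&X/2&\hat a(1-X)/2
\end{array}
\]
This family also accounts for the closed equations known for a cubic potential \cite{AD} and for the free Jacobi process with general ranks \cite{Ha}. The kernel \eqref{K3} describes Dyson's evolution in a quadratic potential, with an additional drift proportional to the centre of mass. We call the family \eqref{K2} \emph{lemniscatic}, since for $p_1p_3\ne0$ the function $\phi$ is elliptic with a square lattice.

Theorem \ref{T1} rests on the solution of a functional equation for
\[
B(x,y)=\partial_yK(x,y)=-\partial_x\partial_yV_2(x,y).
\]

\begin{theorem}\label{T2}
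Let $B(x,y)-(x-y)^{-2}$ be symmetric and analytic on $I^2$. Then
\begin{equation}\label{FE}
\partial_x\big(B(x,y)B(x,z)\big)+\partial_y\big(B(y,x)B(y,z)\big)+\partial_z\big(B(z,x)B(z,y)\big)=0
\end{equation}
if and only if $B$ is of one of the types
\begin{align*}
{\rm(A)}\quad&B=\wp(x-y)+c,\\
{\rm(BC)}\quad&B=\partial_x\partial_y\log\big(\phi(x)-\phi(y)\big),&&\text{$\phi$ as in \eqref{K1}},\\
{\rm(L)}\quad&B=\partial_x\partial_y\log\frac{\phi(x)-\phi(y)}{\phi(x)+\phi(y)},&&\text{$\phi$ as in \eqref{K2}}.
\end{align*}
In {\rm(A)} the trigonometric and rational degenerations of the Weierstrass function are allowed.
\end{theorem}

Equation \eqref{FE} is the condition for a pair product wave function to be annihilated by a Schr\"odinger operator with no three body potential. For functions of $x-y$ this problem goes back to Sutherland \cite{Su} and Calogero \cite{Ca}, and its solution is (A); see also \cite{BP}, and \cite{IM,KW} for external fields. Type (BC), together with the polynomials $P$ and $Q$, is familiar from quasi-exactly solvable many body models, where the logarithm of $\phi(x)-\phi(y)$ is part of the ansatz; see e.g.~\cite{Ta}. The closest work to ours is that of Smith, Le Doussal, Majumdar and Schehr \cite{SLMS}. They pose the problem for a general symmetric pair function, and give families of solutions related to random matrix ensembles. We know of no earlier completeness theorem in this generality, and of no earlier appearance of (L). This type is distinct from the other two. Their poles lie on lines $x\pm y={\rm const}$, whereas in (L) a shift of the origin gives $\phi(ix)=-\phi(x)$, and hence poles on $x=\pm iy$.

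The simplest lemniscatic model has $I=(0,\infty)$, $\phi=x^2$ and $\lambda=0$, so that
\begin{equation}\label{lem}
V_1=0,\qquad V_2(x,y)=-\log\frac{|x^2-y^2|}{x^2+y^2},\qquad K(x,y)=\frac{4xy^2}{x^4-y^4}.
\end{equation}
A charge at $y$ has an image of the same sign at $-y$, as in the chiral case, and in addition images of the opposite sign at $\pm iy$. These draw the gas towards the origin, where it is eventually absorbed.

\begin{theorem}\label{T3}
Let $\mu$ be a probability measure with compact support in $(0,\infty)$, and put $m_2=\int y^2d\mu$ and $\tau_c=(4\int y^{-2}d\mu)^{-1}$. For the potentials \eqref{lem}, equation \eqref{H} has a distributional solution $\rho\ge0$ on $x,\tau>0$ with the following properties. For each $\tau$ it is bounded, has bounded support and has second moment $m_2$. It converges weakly to $\mu$ as $\tau\to0$, and its Green's function satisfies \eqref{sub} in the open first quadrant. Its total mass $M(\tau)$ equals $1$ for $\tau\le\tau_c$, while for $\tau>\tau_c$
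\begin{equation}\label{mass}
M(\tau)=\frac{\xi}{2\pi\tau}+\frac2\pi\int\arctan\frac{y^2}{\xi}\,d\mu(y),\qquad
4\tau\int\frac{y^2\,d\mu(y)}{\xi^2+y^4}=1,
\end{equation}
the second equation defining $\xi>0$. In this range $M$ is strictly decreasing, and $M(\tau)\sim\frac2\pi\sqrt{m_2/\tau}$ as $\tau\to\infty$.
\end{theorem}

In Section \ref{S2} closure is reduced to an identity for the kernel, which is then checked for the three families. Theorem \ref{T2} is proved in Section \ref{S3}, by attaching a compact Riemann surface to each solution of \eqref{FE}. Section \ref{S4} determines the compatible one body potentials and so completes the proof of Theorem \ref{T1}. Theorem \ref{T3} is proved in Section \ref{S5}, where a Raney distribution is found at the critical time.

\section{The closure condition}\label{S2}

\subsection{Partial differential equation}
Introduce the symmetric function
\[
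T(x,y,z)=K(x,y)K(x,z)+K(y,x)K(y,z)+K(z,x)K(z,y).
\]
It vanishes when $K=1/(x-y)$. Thus on writing $K=1/(x-y)+k(x,y)$ we have
\begin{equation}\label{Treg}
T=\sum_{\rm cyc}\Big(\frac{k(x,z)-k(y,z)}{x-y}+k(x,y)k(x,z)\Big),
\end{equation}
and so $T$ is analytic on $I^3$. The left side of \eqref{FE} is $T_{xyz}$.

\begin{proposition}\label{P1}
For admissible potentials, \eqref{H} closes if and only if $T_{xy}=0$. In this case
\begin{equation}\label{TU}
T(x,y,z)=2\big(U(x)+U(y)+U(z)\big)
\end{equation}
for an analytic function $U$, and \eqref{burg} holds.
\end{proposition}

\begin{proof}
Integration by parts gives $\dot G(x)=\int B(x,y)v(y)\rho(y)\,dy$. Insert the definition of $v$ and symmetrise in the two integration variables, which removes the principal value. Since $B(x,y)=\partial_xK(y,x)$, the result is
\begin{equation}\label{defect}
\dot G(x)+G(x)G'(x)=\frac12\iint T_x(x,y,z)\rho(y)\rho(z)\,dy\,dz.
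\end{equation}
If $T_{xy}=0$, then \eqref{TU} follows by symmetry, and \eqref{defect} becomes \eqref{burg}.

Conversely, assume \eqref{close}, where we may take $n\ge1$, and fix $x$. The right side of \eqref{defect} then depends on $\rho$ only through the numbers $\int\partial_x^jK(x,y)\rho(y)\,dy$, $0\le j\le n$. Let $\sigma\in C_c^\infty(I\setminus\{x\})$ be orthogonal to $1$ and to these functions $\partial_x^jK(x,\cdot)$. Let $\rho$ vanish near $x$ and be positive on the support of $\sigma$. Replacing $\rho$ by $\rho+\epsilon\sigma$ and differentiating at $\epsilon=0$ shows that
\[
\iint T_x(x,y,z)\sigma(y)\rho(z)\,dy\,dz=0.
\]
Such densities approximate the point mass at any $z\ne x$, so $\int T_x(x,y,z)\sigma(y)\,dy=0$. As this holds for every such $\sigma$, the function $T_x(x,\cdot,z)$ is a linear combination of $1$ and the $\partial_x^jK(x,\cdot)$. The latter have poles of the distinct orders $j+1$ at $x$, whereas $T$ is analytic. Hence $T_x(x,\cdot,z)$ is constant, and $T_{xy}=0$.
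\end{proof}

The effect of a one body force on $T$ is expressed through the operator
\[
D_B[u](x,y)=\partial_x\big(u(x)B(x,y)\big)+\partial_y\big(u(y)B(x,y)\big),
\]
which can also be written
\begin{equation}\label{D}
D_B[u](x,y)=\partial_x\partial_y\big(u(x)K(x,y)+u(y)K(y,x)\big).
\end{equation}
Expanding the definition of $T$ shows that
\begin{equation}\label{shift}
K\mapsto K+u(x)\quad\text{implies}\quad T_{xy}\mapsto T_{xy}+D_B[u](x,y).
\end{equation}
These identities apply equally to complex meromorphic kernels with $B$ symmetric.

\subsection{The three families}\label{S22}
Write $X,Y,Z$ for $\phi(x),\phi(y),\phi(z)$, and $p_j,q_j$ for the coefficients of $P,Q$. For the kernel \eqref{K1},
\[
T=\sum_{\rm cyc}\Big(\frac{P(X)}{(X-Y)(X-Z)}+\frac{Q(X)-Q(Y)}{X-Y}+\frac{Q(X)^2}{P(X)}\Big).
\]
The first terms add up to the second divided difference of $P$, which is $p_2+p_3(X+Y+Z)$. Thus \eqref{TU} holds with
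\begin{equation}\label{U1}
2U=Q(\phi)^2/P(\phi)+(p_3+2q_2)\phi+q_1+p_2/3.
\end{equation}
For the kernel \eqref{K2} the terms linear in $\lambda$ cancel in pairs, leaving
\[
T=4XYZ\sum_{\rm cyc}\frac{p_1+p_3X^2}{(X^2-Y^2)(X^2-Z^2)}+\sum_{\rm cyc}\frac{\lambda^2X}{p_1+p_3X^2}.
\]
The first sum is the second divided difference of a linear function at $X^2,Y^2,Z^2$, and so is zero. Hence
\begin{equation}\label{U2}
2U=\lambda^2\phi/(p_1+p_3\phi^2).
\end{equation}
For the kernel \eqref{K3}, substitution in \eqref{Treg} gives
\begin{equation}\label{U3}
2U=(\lambda x-d)^2+\lambda.
\end{equation}
This proves sufficiency in Theorem \ref{T1}, and shows that types (BC) and (L) satisfy \eqref{FE}.

For type (A) take $K=\kappa(x-y)$, where $\kappa(s)=\zeta(s)-cs$ and $\zeta$ is the Weierstrass zeta function. The Frobenius--Stickelberger identity states that $(\sum\zeta(s_j))^2=\sum\wp(s_j)$ when $s_1+s_2+s_3=0$. It gives
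\begin{equation}\label{TA}
T=h(x-y)+h(y-z)+h(z-x),\qquad h=\tfrac12(\kappa^2-\wp).
\end{equation}
Thus $T_{xyz}=0$, which completes the proof of sufficiency in Theorem \ref{T2}.

The characteristics of \eqref{burg} are the trajectories $\ddot z=U'(z)$, with $G=\dot z$. Along them $\mathcal E=G^2-2U$ is constant, and in the first two families $X=\phi(z)$ satisfies $\dot X^2=(\phi')^2(2U+\mathcal E)$. By \eqref{U1} and \eqref{U2} the right side is a polynomial in $X$ of degree at most four. In the third family the force is linear. Thus in all cases the characteristics are obtained from elliptic or elementary functions.

\subsection{Collective variables}
The collective variable treatment of matrix integrals \cite{Ma}, \cite[\S5]{FG} leads to a local Hamiltonian because $\int\rho v^2=\frac{\pi^2}3\int\rho^3$ when $K=1/(x-y)$. Combining this identity with \eqref{Treg} gives, for any admissible potentials,
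\[
\int\rho v^2\,dx=\frac{\pi^2}{3}\int\rho^3\,dx+\frac13\iiint T(x,y,z)\rho(x)\rho(y)\rho(z)\,dx\,dy\,dz.
\]
By polarisation, the last term has the form $2\int U\rho$ for all $\rho$ precisely when \eqref{TU} holds. Theorem \ref{T1} therefore also lists the log-gases for which this step produces only a cubic term and an external field.

There is a corresponding reading of Theorem \ref{T2} for $N\ge3$ particles. Let
\[
\Psi=\exp\Big(-\sum_jw(x_j)-\theta\sum_{j<l}V_2(x_j,x_l)\Big),\qquad\theta\ne0,
\]
with $w$ smooth. Away from coincident points, $\Delta\Psi/\Psi$ equals $2\theta^2\sum_{j<l<m}T(x_j,x_l,x_m)$ plus one and two body terms. It is thus a sum of one and two body terms if and only if \eqref{FE} holds. For example, \eqref{lem} has $T=0$, and with $w=0$ one finds
\[
\frac{\Delta\Psi}{\Psi}=\sum_{j<l}\Big(\frac{2\theta(\theta-1)}{(x_j-x_l)^2}+\frac{2\theta(\theta-1)}{(x_j+x_l)^2}-\frac{4\theta^2}{x_j^2+x_l^2}\Big).
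\]
This is the rational Calogero potential of type $D_N$ with an additional attractive term.

\section{The three body functional equation}\label{S3}

Suppose that $B$ is as in Theorem \ref{T2} and satisfies \eqref{FE}. By analytic continuation it is enough to identify $B$ in a complex neighbourhood of one point of the diagonal, which we take to be $(0,0)$. The passage below from a ring of Laurent series to an algebraic curve is standard in the theory of commuting differential operators \cite{Mu}. The work lies in extracting a ring from \eqref{FE}, and in recovering $B$ from the curve.

\subsection{A ring of meromorphic germs}
Let $\mathcal M$ be the field of germs of meromorphic functions at $x=0$, and let $E\subset\mathcal M$ be the linear span of
\[
e_n(x)=\frac1{(n-1)!}\,\partial_y^{n-2}B(x,0)=x^{-n}+O(1),\qquad n\ge2.
\]
Every non-zero element of $E$ has a pole, and has residue zero. We claim that
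\begin{equation}\label{prod}
(fg)'\in E\qquad\text{for all }f,g\in E.
\end{equation}
Indeed, \eqref{FE} says that $\partial_x(B(x,y)B(x,z))=-D_B[B(x,\cdot)](y,z)$. If $u$ is holomorphic at the origin, the singular part of $B$ contributes
\[
\partial_y\partial_z\frac{u(y)-u(z)}{y-z}
\]
to $D_B[u](y,z)$. Thus $D_B[u]$ is holomorphic, and each of its Taylor coefficients is a fixed finite linear combination of those of $u$. Take $u=B(x,\cdot)$ with $x\ne0$ small, and compare Taylor coefficients in $y$ and $z$. This gives $(e_me_n)'\in E$, as claimed.

Now define
\[
\mathfrak g=\{u\in\mathcal M:(uf)'\in E\text{ for all }f\in E\},\qquad
R=\{r\in\mathcal M:r\mathfrak g\subset\mathfrak g\}.
\]
Then $R$ is a $\mathbb C$-algebra with unit, and $E\subset\mathfrak g$ by \eqref{prod}.

\begin{lemma}\label{L1}
Let $f\in E$ and $r\in R$. Then $f'\in R$ and $fr'\in R$. If $r$ has no pole, then it is constant.
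\end{lemma}

\begin{proof}
For $u\in\mathfrak g$ and $g\in E$ we have
\[
2uf'g=u\,(fg)'+g\,(uf)'-f\,(ug)'.
\]
Each term on the right is the product of an element of $\mathfrak g$ and an element of $E$, so its derivative is in $E$. Hence $uf'\in\mathfrak g$, which shows that $f'\in R$.

For $u,w\in\mathfrak g$ put $[u,w]=uw'-u'w$. The identity $[u,w]g=u(wg)'-w(ug)'$ shows in the same way that $[u,w]\in\mathfrak g$. Therefore $fr'w=[f,rw]-r[f,w]\in\mathfrak g$ for all $w\in\mathfrak g$, and $fr'\in R$.

Finally let $r$ have no pole. Subtracting a constant, we may assume $r(0)=0$. Since $r^5e_2\in\mathfrak g$, the germ $(r^5e_2^2)'$ belongs to $E$. It has no pole, so it is zero. As $r^5e_2^2$ vanishes at the origin, $r=0$.
\end{proof}

\subsection{The associated Riemann surface}
The elements $r_3=e_2'$ and $r_4=e_3'$ of $R$ have poles of orders three and four. In each residue class modulo three, choose a non-zero element of $R$ with the least pole order in that class. By Lemma \ref{L1} and induction on the pole order, these three elements generate $R$ as a module over $\mathbb C[r_3]$. Thus $R$ is Noetherian, and its fraction field has degree at most three over $\mathbb C(r_3)$. This field is the function field of a compact Riemann surface $C$.

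The order of vanishing at $x=0$ is a valuation of this field, equal to $1$ on $r_3/r_4$. It therefore determines a point $p\in C$, at which $r_3/r_4$, and hence $x$, is a local coordinate. Since $r_3$ has degree at most three, $p$ is its only pole. It follows that the integral closure of $R$ is the ring of meromorphic functions on $C$ which are holomorphic away from $p$.

We use Seidenberg's theorem \cite{Se}: a derivation of a Noetherian domain containing $\mathbb Q$, when extended to the fraction field, preserves the integral closure. By Lemma \ref{L1} it applies to $f\,d/dx$ for $f\in E$. Consequently
\begin{equation}\label{hol}
\text{for $f\in E$, both $f'$ and $f\,d/dx$ extend holomorphically to $C\setminus\{p\}$,}
\end{equation}
the first as a function and the second as a vector field.

If $C$ has genus $g$, the vector field $e_2\,d/dx$ has $4-2g$ zeros, so $g\le2$. For $g=2$ it would have no zeros. Then $e_3/e_2$ would be a function on $C$ with a single simple pole, which is possible only in genus zero. Hence $g$ is zero or one.

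Let $X=\phi(x)$ be a coordinate vanishing at $p$, chosen to be flat if $g=1$ and rational if $g=0$. Define a germ $P$ by $P(X)=\phi'(x)^2$, so that $P(0)\ne0$. For $f\in E$ write $f\,d/dx=\eta(X)\,d/dX$, that is $\eta=f\phi'$. Then
\begin{equation}\label{gam}
f'=\frac{d\eta}{dX}-\frac12\gamma\eta,\qquad\gamma=\frac1P\frac{dP}{dX}.
\end{equation}

\subsection*{The case of genus one}
Let $\eta_2,\eta_3$ correspond to $e_2,e_3$. They are elliptic functions of $X$ whose only pole is at $p$, of order two and three respectively. By \eqref{hol} and \eqref{gam}, $\gamma$ is elliptic. It is regular at $p$, and its poles, counted with multiplicity, are common zeros of $\eta_2$ and $\eta_3$. If there were two common zeros, $\eta_3/\eta_2$ would have a single simple pole. So $\gamma$ has at most one simple pole, and is therefore constant.

Thus $P=P(0)e^{\gamma X}$. Also $\eta_2=a\wp(X)+b$ with $a\ne0$, so the residue of $e_2\,dx=\eta_2\,dX/P$ at $p$ is $-a\gamma/P(0)$. This residue vanishes. Hence $\gamma=0$, and after a rescaling $X=x$.

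Each $e_n$ is now an elliptic function whose only principal part is $x^{-n}$. The Taylor coefficients in $y$ of $B(x,y)-\wp(x-y)$ are therefore elliptic functions of $x$ without poles. So this difference is independent of $x$, and by symmetry it is constant. This is type (A).

\subsection*{The case of genus zero}
By \eqref{hol}, each $\eta$ is a Laurent polynomial in $X$ containing no power higher than $X^2$. The function
\[
\Pi(X,Y)=(X-Y)^2\phi'(x)\phi'(y)B(x,y)
\]
is symmetric and holomorphic near $(0,0)$. Each of its Taylor coefficients in $Y$ is a linear combination of functions $\eta$, $X\eta$ and $X^2\eta$. Being holomorphic at $X=0$, such a coefficient is a polynomial of degree at most four. By symmetry, $\Pi$ is a polynomial of degree at most four in each variable. In particular
\[
S(X):=\Pi(X,X)=P(X)^2
\]
is a polynomial of degree at most eight. We may assume that its degree is exactly eight, by changing the coordinate to $X/(1-X/a)$ for some $a\ne0$ with $S(a)\ne0$.

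Let $a$ now be a zero of $S$, so that $a\ne0$. Then $\gamma=S'/(2S)$ has a pole at $a$, and by \eqref{hol} and \eqref{gam} every $\eta$ vanishes there. Hence
\begin{equation}\label{van}
\Pi(a,Y)=0\quad\text{for every zero $a$ of $S$.}
\end{equation}
By symmetry $(X-a)(Y-a)$ divides $\Pi$, so each zero of $S$ has multiplicity at least two. Either all the multiplicities are even, or they are $(3,3,2)$ or $(3,5)$. For each alternative we exhibit a solution $B_0$ of \eqref{FE} with the same $S$.

If all multiplicities are even, then $P$ is a quartic polynomial. Put
\[
B_0=\frac{\phi'(x)\phi'(y)}{(X-Y)^2},\qquad\text{for which}\qquad\Pi_0=P(X)P(Y).
\]
This kernel is unchanged by M\"obius transformations of $\phi$. Sending a zero of $P$ to infinity reduces its degree to at most three, so $B_0$ is of type (BC).

Otherwise $S=(X-a_1)^3(X-a_2)^3\ell(X)^2$, with $a_1\ne a_2$ and $\ell$ linear. Put $\psi=((X-a_1)/(X-a_2))^{1/2}$, regarded as a function of $x$, and choose the sign of $\ell$ so that $P=\psi^3(X-a_2)^3\ell$. Then
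\[
(\psi')^2=\frac{(a_1-a_2)^2}{4}\,\psi\,\frac{\ell(X)}{X-a_2}.
\]
The last factor is an affine function of $\psi^2$, so $(\psi')^2=p_1\psi+p_3\psi^3$. The corresponding kernel of type (L) is
\[
B_0=\frac{\phi'(x)\phi'(y)}{2(X-Y)^2}\Big(\frac{\psi(x)}{\psi(y)}+\frac{\psi(y)}{\psi(x)}\Big).
\]
For this kernel $\Pi_0=\frac12(A_1(X)A_2(Y)+A_2(X)A_1(Y))$, where
\[
A_1=(X-a_1)^2(X-a_2)\ell,\qquad A_2=(X-a_1)(X-a_2)^2\ell.
\]

In both cases $\Pi_0$ is symmetric, has degree at most four in each variable, satisfies \eqref{van}, and equals $S$ on the diagonal. So $\Pi-\Pi_0$ is $(X-Y)^2$ times a symmetric polynomial of degree at most two in each variable, which again satisfies \eqref{van}. This means that $B_1=B-B_0$ is holomorphic, and that for each $y$ the function $B_1(\cdot,y)$ belongs to
\[
\mathfrak s=\{q(\phi)/\phi':\ \deg q\le2,\ q(a)=0\text{ for every zero $a$ of }S\}.
\]

Every $u\in\mathfrak s$ satisfies $D_{B_0}[u]=0$. In the first case this follows from \eqref{D}, because $(q(X)-q(Y))/(X-Y)$ is affine. In the second case $u$ is a multiple of $\psi/\psi'$. On using the kernel \eqref{K2} built from $\psi$, with $\lambda=0$, the bracket in \eqref{D} then vanishes.

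Substitute $B=B_0+B_1$ in \eqref{FE}. The terms quadratic in $B_0$ vanish by Section \ref{S22}. The cross terms are $\sum_{\rm cyc}D_{B_0}[B_1(\cdot,z)](x,y)$, and these vanish too. Thus the holomorphic kernel $B_1$ itself satisfies \eqref{FE}. Setting $x=y=z$ shows that $B_1(x,x)$ is a constant $c$. Setting $z=y$, and then using symmetry, gives
\[
B_1\partial_xB_1+c\,\partial_yB_1=0,\qquad c\,\partial_xB_1+B_1\partial_yB_1=0.
\]
Hence $(B_1^2-c^2)\nabla B_1=0$, and so $B_1=c$ identically.

If $c=0$, then $B=B_0$ is of type (BC) or (L). If $c\ne0$, then $1\in\mathfrak s$, so $\phi'=q(\phi)$ with $\deg q\le2$. Then $S=q^4$, and we are in the first case. Moreover $\phi$ is a M\"obius transform of $e^{i\nu x}$ for some $\nu\in\mathbb C\setminus\{0\}$, or of $x$. Accordingly
\begin{equation}\label{trig}
B_0=\frac{\nu^2}{4\sin^2(\nu(x-y)/2)}\qquad\text{or}\qquad B_0=\frac1{(x-y)^2},
\end{equation}
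and $B=B_0+c$ is of type (A). This completes the proof of Theorem \ref{T2}.

\section{One body potentials}\label{S4}

It remains to prove necessity in Theorem \ref{T1}. We need the following fact, in which $\frac\nu2\cot\frac{\nu s}2$ is read as $1/s$ when $\nu=0$.

\begin{lemma}\label{L2}
Let $\kappa(s)=1/s-cs+O(s^3)$ be an odd meromorphic germ, and let $w$ be analytic and non-constant. If $\partial_x\partial_y\big((w(x)-w(y))\kappa(x-y)\big)=0$, then $\kappa(s)=\frac\nu2\cot\frac{\nu s}2$ with $\nu^2=12c$.
\end{lemma}

\begin{proof}
The function being differentiated is symmetric, analytic and equal to $w'$ on the diagonal. Therefore
\[
(w(x)-w(y))\kappa(x-y)=\tfrac12\big(w'(x)+w'(y)\big).
\]
Put $x=t+s/2$ and $y=t-s/2$. The coefficient of $s^2$ gives $w'''/24-cw'=w'''/8$, that is $w'''=-\nu^2w'$. The right side is then $w'(t)\cos(\nu s/2)$, while $w(x)-w(y)=(2/\nu)w'(t)\sin(\nu s/2)$. Division gives the result.
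\end{proof}

Suppose that \eqref{H} closes. By Proposition \ref{P1} we have $T_{xy}=0$, so \eqref{FE} holds and Theorem \ref{T2} applies. By analyticity we may work on a small subinterval on which the functions below are regular.

\subsection*{The case (BC)}
Here $K=K_0+u(x)$, where $K_0$ is \eqref{K1} with $Q=0$. Since $T_{xy}=0$ for $K_0$ also, \eqref{shift} gives $D_B[u]=0$. Write $u=Q(\phi)/\phi'$ with $Q$ analytic. By \eqref{D},
\[
\partial_X\partial_Y\frac{Q(X)-Q(Y)}{X-Y}=0.
\]
On the diagonal the left side equals $Q'''/6$. So $Q$ is a polynomial of degree at most two, and $K$ has the form \eqref{K1}.

\subsection*{The case (L)}
Now $K=K_0+u(x)$, where $K_0$ is \eqref{K2} with $\lambda=0$, and again $D_B[u]=0$. In the variable $t=\log\phi$ write $u\phi'/\phi=w(t)$. The bracket in \eqref{D} becomes $(w(t_1)-w(t_2))/\sinh(t_1-t_2)$. The function $1/\sinh s$ has a pole of residue $-1$, so it is not of the form in Lemma \ref{L2}. Hence $w$ is a constant $\lambda$, and $K$ has the form \eqref{K2}.

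\subsection*{The case (A)}
Here $K=\kappa(x-y)+u(x)$ with $\kappa(s)=\zeta(s)-cs$. If $\kappa$ has the form in Lemma \ref{L2}, then $B$ is one of the kernels \eqref{trig}, which are of type (BC). We therefore exclude this possibility. By \eqref{TA} and \eqref{shift},
\begin{equation}\label{Acl}
\partial_x\partial_y\Big(h(x-y)+(u(x)-u(y))\kappa(x-y)\Big)=0.
\end{equation}
Apply $\partial_x+\partial_y$ and use Lemma \ref{L2} with $w=u'$. This shows that $u=bx+d$. Equation \eqref{Acl} now says that the even function $h(s)+bs\kappa(s)$ is constant, or equivalently
\begin{equation}\label{sq}
(\kappa(s)+bs)^2=\wp(s)+b^2s^2+{\rm const}.
\end{equation}

Suppose that $\wp$ has a period $\omega\ne0$. Under $s\mapsto s+\omega$ the function $\kappa(s)+bs$ increases by a constant $\delta$, and \eqref{sq} gives
\[
2\delta(\kappa(s)+bs)+\delta^2=b^2(2\omega s+\omega^2).
\]
The pole at $s=0$ forces $\delta=0$, and then $b=0$. So every period of $\wp$ is a period of $\kappa$. In the elliptic case this is impossible, since $\kappa$ would have a single simple pole in a period cell. In the trigonometric case it makes $\kappa$ the excluded cotangent.

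Hence $\wp(s)=s^{-2}$ and $\kappa(s)=1/s-cs$ with $c\ne0$. Equation \eqref{sq} reduces to $(b-c)^2=b^2$, so $c=2b$. This gives \eqref{K3} with $\lambda=-b$, and Theorem \ref{T1} is proved.

\section{The lemniscatic evolution on the half line}\label{S5}

\subsection{Solution of the initial value problem}
We turn to Theorem \ref{T3}. For the potentials \eqref{lem} we have $U=0$, so the characteristics are straight lines. As in Biane's analysis of the Gaussian case \cite{Bi}, the task is to invert the characteristic map on a suitable domain. Here the half plane is replaced by the quadrant $\mathcal Q=\{0<\arg z<\pi/2\}$. For $\tau>0$ put
\[
g_0(Z)=\int\frac{4y^2\,d\mu(y)}{Z-y^4},\qquad G_0(\alpha)=\alpha g_0(\alpha^4),\qquad\Phi(\alpha)=\alpha+\tau G_0(\alpha).
\]
Then $G_0$ is the initial Green's function. Let $\Omega=\{\alpha\in\mathcal Q:\Phi(\alpha)\in\mathcal Q\}$. We first show that $\Phi:\Omega\to\mathcal Q$ is biholomorphic.

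If $0<\arg\alpha<\pi/4$, then $\Phi(\alpha)/\alpha=1+\tau g_0(\alpha^4)$ lies in the lower half plane. Thus
\begin{equation}\label{arg}
0<\arg\Phi(\alpha)<\arg\alpha\qquad(\alpha\in\Omega,\ \arg\alpha<\pi/4).
\end{equation}
Also $\Phi$ commutes with reflection in the diagonal $e^{i\pi/4}\mathbb R$. So for every $\alpha\in\Omega$, the argument of $\alpha$ lies between that of $\Phi(\alpha)$ and $\pi/4$. On each smaller sector $\epsilon\le\arg\alpha\le\pi/2-\epsilon$, the function $G_0$ is both bounded and $O(|\alpha|)$. It follows that compact subsets of $\mathcal Q$ have compact preimages in $\Omega$. The map is therefore proper, and all points have the same number of preimages, counted with multiplicity.

We count the preimages of a point of the diagonal. By \eqref{arg} and its reflection, they lie on the diagonal. There
\[
\Phi(ae^{i\pi/4})=e^{i\pi/4}\big(a-\tau h_0(a)\big),\qquad h_0(a)=\int\frac{4ay^2\,d\mu(y)}{a^4+y^4}.
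\]
The factor $1-\tau h_0(a)/a$ increases from $1-\tau/\tau_c$ to $1$ as $a$ runs over $(0,\infty)$. It is positive exactly for $a>\sqrt\xi$, where $\xi$ is given by \eqref{mass} if $\tau>\tau_c$, and $\xi=0$ otherwise. On this range $a-\tau h_0(a)$ has positive derivative and takes each positive value once. So $\Phi$ has degree one, as required.

Denote the inverse by $\alpha(z)$, and set
\begin{equation}\label{Gdef}
G(z;\tau)=G_0(\alpha(z))=\frac{z-\alpha(z)}{\tau}.
\end{equation}
Then \eqref{sub} holds. By the implicit function theorem $G$ is analytic in $(z,\tau)$, satisfies $\partial_\tau G+\partial_z(G^2/2)=0$, and tends to $G_0$ as $\tau\to0$.

We next show that $G$ is the Green's function of a density. Near infinity $\Phi(\alpha)=\alpha+O(\alpha^{-3})$ is univalent and commutes with the reflections in both axes. Its local inverse there preserves $\mathcal Q$, and so coincides with $\alpha(z)$. Thus $G$ is holomorphic at infinity, is real for large real $z$, and satisfies $G\sim4m_2z^{-3}$. For $z$ in a bounded set, the first expression in \eqref{Gdef} is bounded when $|\alpha|$ is large, and the second is bounded otherwise. So $G$ is bounded on $\mathcal Q$, locally uniformly in $\tau>0$.

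Define $g_\tau$ on $\mathbb C\setminus[0,\infty)$ by
\[
g_\tau(z^4)=\frac{G(z;\tau)}{z}=\frac1\tau\Big(1-\frac{\alpha(z)}z\Big).
\]
It is real on the negative axis, and $g_\tau(Z)\sim4m_2/Z$ at infinity. By \eqref{arg} it maps the upper half plane into the lower. By the Nevanlinna representation it is the Stieltjes transform of a positive measure of mass $4m_2$, with compact support in $[0,\infty)$. Since $G$ is bounded, this measure has no atom at the origin and is absolutely continuous. Write it as the image of $4y^2\rho(y;\tau)\,dy$ under $y\mapsto y^4$. Then
\[
G(z;\tau)=\int_0^\infty K(z,y)\rho(y;\tau)\,dy,\qquad\int_0^\infty y^2\rho(y;\tau)\,dy=m_2.
\]

The Sokhotski--Plemelj formula gives $G(x+i0;\tau)=v-i\pi\rho$ for almost all $x>0$, so $\rho$ is bounded. By bounded convergence these boundary values satisfy $\partial_\tau G+\partial_x(G^2/2)=0$ in the sense of distributions. The imaginary part of this equation is \eqref{H}.

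\subsection{Loss of mass}
Define $h_\tau$ in the same way as $h_0$, with $\rho(y;\tau)\,dy$ in place of $d\mu$. On the diagonal, \eqref{Gdef} reads $h_\tau(a-\tau h_0(a))=h_0(a)$ for $a>\sqrt\xi$. Also $\int_0^\infty4sy^2\,ds/(s^4+y^4)=\pi$ for each $y>0$. Therefore
\begin{align*}
\pi M(\tau)&=\int_0^\infty h_\tau(s)\,ds=\int_{\sqrt\xi}^\infty h_0(a)\big(1-\tau h_0'(a)\big)\,da\\
&=\int_{\sqrt\xi}^\infty h_0(a)\,da+\frac\tau2h_0(\sqrt\xi)^2.
\end{align*}
Since $h_0(\sqrt\xi)=\sqrt\xi/\tau$, this gives $M=1$ for $\tau\le\tau_c$, and \eqref{mass} for $\tau>\tau_c$. In the latter range $\xi$ increases with $\tau$, and elimination of $\tau$ from \eqref{mass} shows that
\[
\frac{dM}{d\xi}=-\frac4\pi\int\frac{\xi^2y^2}{(\xi^2+y^4)^2}\,d\mu(y)<0.
\]
As $\tau\to\infty$ we have $\xi\sim2\sqrt{m_2\tau}$, and each of the two terms in $M$ is asymptotic to $\frac1\pi\sqrt{m_2/\tau}$.

Finally, $g_\tau\to g_0$ as $\tau\to0$, so $y^2\rho(y;\tau)\,dy\to y^2d\mu$ weakly. Together with $M=1$ for small $\tau$, this implies that $\rho(y;\tau)\,dy\to d\mu$ weakly. Theorem \ref{T3} is proved.

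\subsection{A Raney distribution}
In \cite[\S3]{FG} the chiral evolution with $\hat a=0$, started from a point mass, is seen to reach the origin as the Raney distribution with parameters $(3,2)$. There is an analogous result here. Take $\mu=\delta_1$ and $\tau=\tau_c=1/4$, so that $z=\alpha^5/(\alpha^4-1)$. Then $\mathcal B=z/\alpha$ satisfies
\[
\mathcal B=1+z^{-4}\mathcal B^5,\qquad G=4z^{-3}\mathcal B^4,
\]
and Lagrange inversion gives
\[
\int_0^\infty x^{4n+2}\rho(x;\tfrac14)\,dx=\frac4{5n+4}\binom{5n+4}{n},\qquad n=0,1,2,\dots.
\]
Thus under the probability density $x^2\rho(x;\frac14)$, the variable $x^4$ has the Raney distribution with parameters $(5,4)$.

\subsection*{A matrix viewpoint}
We end with a formal remark, which is not used above. Let a positive definite $N\times N$ matrix with eigenvalues $x_j^2$ receive a centred increment. Suppose that in the eigenbasis the $(j,l)$ entry of the increment has variance $4\,\mathsf m(x_j^2,x_l^2)\,d\tau/N$. Second order perturbation theory gives, at leading order in $N$, the force kernel
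\[
K(x,y)=\frac{2\,\mathsf m(x^2,y^2)}{x(x^2-y^2)}.
\]
When $\mathsf m$ is the arithmetic mean, as for Wishart processes, this is the chiral kernel up to a multiple of $1/x$. When $\mathsf m$ is the harmonic mean it is exactly \eqref{lem}. We have not proved that the spectrum of this matrix diffusion converges to the solution in Theorem \ref{T3}, nor that weak solutions are unique.

\end{document}
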